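# A Sharp Bound on the Gain from Ridge Regression under the Oracle Property for Gaussian Linear Models with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract** A ridge term is added to a nonconvex penalty (the NPR method) so that the important variables can be both identified and fitted better than by least squares. We determine how far these two aims are compatible. Consider any fixed design, normal errors, nonrandom tuning parameters, and $k\to\infty$ nonzero coefficients with arbitrary sizes and independent fair signs. Suppose that the oracle ridge estimator has all signs right with probability tending to one. Then, for all but a vanishing fraction of the sign patterns, its prediction risk is at least $1-(1+o(1))/\log_2k$ times the least squares value $k\sigma^2$. Moreover, $k\le n+(1+o(1))n/\log_2n$. The global NPR minimizer attains both bounds on explicit collinear designs. We also find the exact limit on the ridge parameter when the signs must be right for all coefficients in a given range.

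**Keywords** collinearity; lower bound; nonconvex penalties; oracle property; ridge regression; sign consistency.

**MR(2010) Subject Classification** 62J07; 62J05; 62F12

## 1. Introduction

Regression with many covariates usually involves both sparsity and collinearity. Nonconvex penalties such as the SCAD [1] and the MCP [2] address the first, and ridge regression [3] addresses the second. Two benefits are expected when they are combined. The selected model should be fitted more accurately than by least squares, and it should be possible to select more variables than there are observations.

The second benefit was a motivation for the elastic net [4], whose selection consistency was studied by Jia and Yu [5]. Wang and Wang [6] considered a class of nonconvex penalties with a ridge term. They gave conditions under which the oracle ridge estimator, that is, the ridge fit on the true model, is a local minimizer of the penalized criterion. Huang et al. [7] proved that the combination of the MCP and ridge penalties equals this estimator with high probability under suitable conditions. These results give sufficient conditions and do not say how useful the ridge term can be. In fact, the conditions of [6] force $k\le n$ and allow a relative saving in prediction risk of order at most $k^{-1/2}$.

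Other conflicts between prediction and selection are known for the Lasso [8] and for the maximal risk of consistent selectors [9,10]. They concern the cost of selection, whereas our question concerns the oracle estimator itself. On the number of variables, the closest general bound known to us comes from Cover's count of the orthants met by a subspace [11]. It shows that a linear estimator cannot recover most sign patterns unless $k\le(2+o(1))n$.

In this paper, we find how far the conditions of [6] can be weakened in these two respects. We assume normal errors, nonrandom tuning and random signs, and we include correct signs in the oracle property. The largest possible relative saving is then $(1+o(1))/\log_2k$, and the largest possible number of important variables is $n+(1+o(1))n/\log_2n$. The bounds hold for every design. They follow from a result on all linear estimators: a relative saving $\gamma$ forces a sign error rate of at least $2^{-(1+o(1))/\gamma}$ as $\gamma\to0$. The extremal designs are, or are close to, centered indicator variables of factors with about $\log_2k$ levels.

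Random signs are a standard model of generic coefficients [12], and linear recovery of a sign vector is also studied in multiuser detection [13]. The scale $k/\log k$ is familiar from the capacity of the Hopfield network with random patterns [14]. Our proof uses exponential tilting, as in the half-space estimates of [15], and the truncated second moment method [16]. The new ingredient is a tilt, read off from one column of a resolvent, that fixes one sign while making the mean of the whole response vanish.

The article proceeds as follows. Section 2 proves the bounds and their sharpness. Section 3 gives numerical values and two examples concerning the assumptions. Section 4 contains concluding remarks.

## 2. Theoretical properties

Let $Y=\mathbf X\beta_0+\varepsilon$, where the $p_n$ columns of $\mathbf X$ are centered and have squared length $n$. Write $\mathbf X=(\mathbf X_1,\mathbf X_2)$ and $\beta_0=(\beta_{10}^T,0^T)^T$, where $\beta_{10}$ consists of the $k=k_n$ nonzero coefficients. Let $\tau_{n1}$ be the smallest eigenvalue of $\Sigma_{11}=n^{-1}\mathbf X_1^T\mathbf X_1$. The NPR criterion is

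$$Q_n(\beta)=\frac1{2n}\|Y-\mathbf X\beta\|^2+\sum_{j=1}^{p_n}p_{\lambda_1}(|\beta_j|)+\frac{\lambda_2}2\|\beta\|^2. \tag{2.1}$$

We take $p_\lambda$ to be concave and nondecreasing, with $p_\lambda(0)=0$. For some fixed $a\ge1$, it satisfies $\lambda-t/a\le p'_\lambda(t)\le\lambda$ on $(0,a\lambda)$ and is constant on $[a\lambda,\infty)$. The SCAD and the MCP are examples.

Assume that $\lambda_2\ge0$ and $\tau_{n1}+\lambda_2>0$, and put $H=\Sigma_{11}(\Sigma_{11}+\lambda_2I)^{-1}$. The oracle ridge estimator $\hat\beta^0_n$ vanishes off the true model, and on it equals

$$\hat\beta^0_{1n}=H\beta_{10}+n^{-1}(\Sigma_{11}+\lambda_2I)^{-1}\mathbf X_1^T\varepsilon. \tag{2.2}$$

We say that an NPR solution, local or global, has the *signed oracle property* if, with probability tending to one, it equals $\hat\beta^0_n$ and has the signs of $\beta_0$. The proof of [6, Theorem 2.2] gives this property for a local minimizer. We use the following conditions.

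**(B1)** The errors are independent $N(0,\sigma^2)$ variables. The design and the tuning parameters are nonrandom.

**(B2)** $\beta_{0j}=b_js_j$ for $j\le k$, where the $b_j>0$ are nonrandom, and $s$ is uniform on $\{-1,1\}^k$ and independent of $\varepsilon$.

Condition (B1) is a special case of the error condition in [6]. A theorem whose hypotheses involve only the sizes of the coefficients, as those of [6] do, also applies under (B2). Our bounds therefore limit every such extension of [6].

When $\Sigma_{11}$ is nonsingular, oracle least squares has prediction risk $k\sigma^2$. We define the *gain* of the oracle ridge estimator by

$$g_n(s)=1-\frac{E\{\|\mathbf X_1(\hat\beta^0_{1n}-\beta_{10})\|^2\mid s\}}{k\sigma^2}.$$

By (2.2),

$$g_n(s)=1-\frac{\operatorname{tr}H^2}k-\frac{n\lambda_2^2}{k\sigma^2}\,\beta_{10}^T\Sigma_{11}(\Sigma_{11}+\lambda_2I)^{-2}\beta_{10}. \tag{2.3}$$

Conditions (A2), (A4) and (A5) of [6] place the eigenvalues of $\Sigma_{11}$ in $[C_1,C_2]$ and require

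$$\min_jb_j>a\lambda_1,\qquad \frac{\lambda_2}{C_1+\lambda_2}\sqrt{C_2}\,\|\beta_{10}\|<\frac{\lambda_1}2 .$$

Since $C_2\ge1$, they imply

$$g_n(s)\le\frac{2\lambda_2}{C_1+\lambda_2}<\frac1{a\sqrt k}. \tag{2.4}$$

None of those conditions is assumed below.

### 2.1. A lower bound for every design

Put $A=\sigma^{-1}\mathbf X_1\operatorname{diag}(b_1,\dots,b_k)$ and $\xi=\varepsilon/\sigma$, so that $y=Y/\sigma=As+\xi$. Define

$$M=(I+A^TA)^{-1},\qquad \gamma_n=k^{-1}\operatorname{tr}M\in(0,1].$$

Since $0\prec M\preceq I$, every row and column of $M$ has length at most one. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\log$ for the natural logarithm.

We begin with two lemmas. The first shows that $\gamma_n$ bounds the gain.

**Lemma 2.1** *Under (B1) and (B2), $Eg_n(s)\le\gamma_n$. Moreover, $g_n(s)\le\gamma_n+3k^{-1/8}$ for all but a fraction $2k^{-1/4}$ of the sign patterns. The same holds for the gain of any fit $SY$ with a nonrandom matrix $S$.*

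**Proof** The risk of $SY$, divided by $\sigma^2$, is $\mathcal R(s)=s^TKs+\|S\|_F^2$, where $K=A^T(I-S)^T(I-S)A$. Let $d_i$ be the nonzero singular values of $A$, with left singular vectors $u_i$, and put $t_i=u_i^TSu_i$. Then

$$E\mathcal R(s)=\operatorname{tr}K+\|S\|_F^2\ge\sum_i\{d_i^2(1-t_i)^2+t_i^2\}\ge\sum_i\frac{d_i^2}{1+d_i^2}=k(1-\gamma_n). \tag{2.5}$$

Let $r=\lceil\sqrt k\rceil$. Let $K'$ be obtained from $K$ by replacing its $r$ largest eigenvalues by zero, and $K''$ by replacing them by the $r$-th largest. Let $P$ project onto the corresponding left singular vectors of $(I-S)A$, of which there are at most $r$. Applying (2.5) to $P+(I-P)S$ gives

$$\operatorname{tr}K'+\|S\|_F^2+r\ge k(1-\gamma_n).$$

We also have $K'\preceq K''\preceq K$ and $\|K''\|\le\operatorname{tr}K''/r$, so $\operatorname{Var}(s^TK''s)\le2(\operatorname{tr}K'')^2/r$. By Chebyshev's inequality, $s^TKs\ge(1-r^{-1/4})\operatorname{tr}K'$ with probability at least $1-2r^{-1/2}$. On this event,

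$$\mathcal R(s)\ge(1-r^{-1/4})\{k(1-\gamma_n)-r\}\ge k(1-\gamma_n-3k^{-1/8}).\qquad\square$$

Now fix a nonrandom $k\times n$ matrix $L$, and let $F_l=\{s_l(Ly)_l\le0\}$ be the event that the linear estimator $Ly$ misses the $l$-th sign. For each $j$, choose an index $l(j)$ that maximizes $|M_{lj}|$. With $e_j$ the $j$-th coordinate vector, set

$$x^{(j)}=Me_j/M_{l(j)j},\qquad \mu^{(j)}=-Ax^{(j)}.$$

For $0<\delta\le1/2$ and $t>0$, let

$$D(t)=\frac{\log2}{(1-\delta)^2t}+\Big(\frac{32}{\delta t}\Big)^{1/2}.$$

**Lemma 2.2** *Assume (B1) and (B2). For each $j$ there are an event $G_j\subset F_{l(j)}$ and a vector $z^{(j)}\in[-1,1]^k$ with the following properties. The vector $z^{(j)}$ agrees with $x^{(j)}$ wherever $|x^{(j)}_i|\le1-\delta$, and the variable*

$$\Lambda_j=\prod_{i=1}^k(1+z^{(j)}_is_i)\cdot\exp\{\xi^T\mu^{(j)}-\|\mu^{(j)}\|^2/2\}$$

*satisfies $E(\Lambda_j1_{G_j})\ge\delta/32$ and $\Lambda_j\le e^{D(M_{jj})}$ on $G_j$.*

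**Proof** We omit the superscript and write $l=l(j)$. By construction, $x_l=1=\|x\|_\infty$. Since $|M_{lj}|\ge M_{jj}$,

$$\|x\|^2+\|\mu\|^2=x^TM^{-1}x=M_{jj}/M_{lj}^2\le1/M_{jj}. \tag{2.6}$$

Put $v=L^Te_l$ and $u=A^Tv$. Then $(Ly)_l=u^Ts+v^T\xi$ and $u^Tx+v^T\mu=0$.

Let $T=\{i:|x_i|>1-\delta\}$, which contains $l$. Set $z_i=x_i$ for $i\notin T$, and $z_l=1$. For the other $i\in T$, choose $z_i=\pm1$ with $u_iz_i=-|u_i|$. Then

$$u^Tz+v^T\mu\le0,\qquad\|z\|\le\|x\|/(1-\delta). \tag{2.7}$$

Let $\widetilde{\Pr}$ be the law with density $\Lambda_j$. Under it, the $s_i$ are independent with means $z_i$, and independently $\xi\sim N(\mu,I)$. In particular $s_l=1$, and by (2.7),

$$(Ly)_l\le Z:=\sum_{i\notin T}u_i(s_i-z_i)+v^T(\xi-\mu).$$

For $i\notin T$, the variance of $s_i$ is $1-z_i^2\ge\delta$, and $|s_i-z_i|\le2$. Thus every summand of $Z$ is centered and has kurtosis at most $4/\delta$, and so $\tilde EZ^4\le(4/\delta)(\tilde EZ^2)^2$. If $Z$ is not identically zero, the Cauchy–Schwarz and Hölder inequalities give

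$$\widetilde{\Pr}(Z<0)\ge\frac{(\tilde E|Z|/2)^2}{\tilde EZ^2}\ge\frac{(\tilde EZ^2)^2}{4\tilde EZ^4}\ge\frac\delta{16}.$$

If $Z\equiv0$, then $F_l$ is certain. In both cases $\widetilde{\Pr}(F_l)\ge\delta/16$.

For $|t|\le1$, we have

$$\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)=\sum_{r\ge1}\frac{t^{2r}}{2r(2r-1)}\le t^2\log2 .$$

By (2.6) and (2.7), it follows that

$$\tilde E\log\Lambda_j\le\|z\|^2\log2+\frac{\|\mu\|^2}2\le\frac{\log2}{(1-\delta)^2M_{jj}}.$$

Next, $(1-t^2)\operatorname{artanh}^2t\le t^2$ for $|t|<1$, because $|w|\le|\sinh w|$ for $w=\operatorname{artanh}t$. Hence

$$\widetilde{\operatorname{Var}}(\log\Lambda_j)=\sum_{i\notin T}(1-z_i^2)\operatorname{artanh}^2z_i+\|\mu\|^2\le1/M_{jj}.$$

Chebyshev's inequality yields $\widetilde{\Pr}\{\log\Lambda_j>D(M_{jj})\}\le\delta/32$. Take $G_j=F_l\cap\{\Lambda_j\le e^{D(M_{jj})}\}$. □

**Theorem 2.3** *Assume (B1) and (B2), and let $L$ be any nonrandom matrix.*

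*(i) The expected proportion of missed signs satisfies*

$$\frac1k\sum_{l=1}^k\Pr(F_l)\ge2^{-1/\gamma_n}\exp(-24\gamma_n^{-2/3}).$$

*(ii) For every $\eta>0$ there are $c>0$ and $k_0$, depending only on $\eta$, such that $\Pr(\bigcup_lF_l)\ge c$ whenever $k\ge k_0$ and $\gamma_n\ge(1+\eta)/\log_2k$.*

**Proof** For $0<\gamma\le\gamma_n$, put $h=(1-\delta)\gamma$ and $J=\{j:M_{jj}\ge h\}$. Since $k\gamma\le\operatorname{tr}M\le|J|+kh$, we have $|J|\ge\delta\gamma k$. For $j\in J$, we have $|M_{l(j)j}|\ge h$ and $D(M_{jj})\le D(h)$.

(i) Lemma 2.2 gives $\Pr(F_{l(j)})\ge(\delta/32)e^{-D(h)}$ for $j\in J$. A row of $M$ has at most $h^{-2}$ entries of size at least $h$, so at most $h^{-2}$ indices in $J$ share the same $l(j)$. Therefore

$$\frac1k\sum_l\Pr(F_l)\ge\frac{h^2\delta^2\gamma}{32}\,e^{-D(h)}.$$

Take $\gamma=\gamma_n$ and $\delta=\gamma^{1/3}/2$. Since $(1-\delta)^{-3}\le1+14\delta$, we get $D(h)\le\gamma^{-1}\log2+17\gamma^{-2/3}$. The factor in front is at least $\gamma^{11/3}/512\ge\exp(-7\gamma^{-2/3})$. This proves (i).

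(ii) Take $\gamma=(1+\eta)/\log_2k$, and fix $\delta$ so small that $\alpha=\{(1-\delta)^3(1+\eta)\}^{-1}<1$. Then $e^{D(h)}=k^{\alpha+o(1)}$. All $o(1)$ terms in this proof depend only on $k$ and $\eta$.

Let $W$ be the matrix whose columns are $w_j=(z^{(j)},\mu^{(j)})\in\mathbb R^{k+n}$, $j\in J$. We first bound its norm. We have

$$\Big\|\binom{I}{-A}M\Big\|^2=\|M(I+A^TA)M\|=\|M\|\le1,$$

so the matrix with columns $(x^{(j)},\mu^{(j)})$, $j\in J$, has norm at most $1/h$. It differs from $W$ by entries of size at most 2, located where $|M_{ij}|>h/2$. Each row and each column has at most $4/h^2$ such positions, so the difference has norm at most $8/h^2$. Thus $\|W\|\le9/h^2$.

For each $j$, we have $\sum_{j'}(w_j^Tw_{j'})^2\le\|W\|^4$. Hence at most $\|W\|^4$ indices $j'$ satisfy $w_j^Tw_{j'}>1$. Greedy selection gives a set $J'\subset J$ of size

$$N\ge\frac{|J|}{1+\|W\|^4}\ge k^{1-o(1)}$$

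in which all distinct pairs satisfy $w_j^Tw_{j'}\le1$. For such a pair,

$$E\Lambda_j\Lambda_{j'}=\prod_i(1+z_i^{(j)}z_i^{(j')})\exp\{(\mu^{(j)})^T\mu^{(j')}\}\le\exp(w_j^Tw_{j'})\le e.$$

Let $U=N^{-1}\sum_{j\in J'}\Lambda_j1_{G_j}$. By Lemma 2.2, $EU\ge\delta/32$. Also $EU^2\le e+e^{D(h)}/N\le3$ for large $k$. Since $U$ vanishes outside $\bigcup_lF_l$,

$$\Pr\Big(\bigcup_lF_l\Big)\ge\frac{(EU)^2}{EU^2}\ge\frac{\delta^2}{3072}.\qquad\square$$

**Corollary 2.4** *Assume (B1), (B2) and $k\to\infty$. Suppose that an NPR solution has the signed oracle property, or merely that $\Pr\{\operatorname{sgn}(\hat\beta^0_{1n})=s\}\to1$. Then*

$$g_n(s)\le\frac{1+o(1)}{\log_2k}$$

*on average over $s$, and also for all but a fraction $2k^{-1/4}$ of the sign patterns. Furthermore,*

$$k-\operatorname{rank}(\mathbf X_1)\le\frac{(1+o(1))k}{\log_2k},\qquad k\le n+\frac{(1+o(1))n}{\log_2n}.$$

**Proof** The estimator $\hat\beta^0_{1n}$ is linear in $Y$, so Theorem 2.3(ii) gives $\gamma_n\le(1+o(1))/\log_2k$. The bounds on the gain follow from Lemma 2.1. Since $M$ is the identity on the null space of $A$, we have $k-n\le k-\operatorname{rank}(\mathbf X_1)\le k\gamma_n$. If $k>n$, this forces $k/n\to1$, and the last bound follows. □

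Lemma 2.1 covers every linear fit. Hence refitting the selected model with another nonrandom ridge parameter cannot improve the bound.

### 2.2. Attainment of the bound by the NPR estimator

Let $m\ge2$ and $q=\lfloor k/m\rfloor$. Divide the first $qm$ important variables into $q$ blocks of size $m$. Within a block, let all correlations equal $-(1-\tau)/(m-1)$, where $0\le\tau\le1$. Let all other correlations between important variables be zero. For $\tau=0$, a block has the Gram matrix of the standardized indicators of a balanced factor with $m$ levels.

Let $\Pi$ be the projection that replaces each coordinate by its block mean, and sets coordinates outside the blocks to zero. Then $\Sigma_{11}$ equals $\tau I$ on the range of $\Pi$. Its other eigenvalues are $(m-\tau)/(m-1)$ or $1$.

We allow $\mathbf X_2$ to be any standardized matrix with $\mathbf X_2^T\mathbf X_1=0$. Such designs exist whenever $n\ge\operatorname{rank}(\Sigma_{11})+2$.

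**Theorem 2.5** *Assume (B1) and (B2), with $b_j=b$ for all $j$ and $k\to\infty$. Use the design above with $m=\lceil\log_2k\rceil$, and suppose that $nb^2/(\sigma^2m^5\log^2p_n)\to\infty$. Let*

$$\lambda_1=\sigma\sqrt{8\log p_n/n},\qquad\lambda_2=8am^2\lambda_1^2/b^2,\qquad0\le\tau\le\lambda_2^2 .$$

*Then, with probability tending to one, $\hat\beta^0_n$ is the unique global minimizer of (2.1) and has the signs of $\beta_0$. Moreover,*

$$\min_sg_n(s)\ge\frac{1-o(1)}{\log_2k}.$$

**Proof** We first record two bounds that hold for every $m\ge2$ and $0\le\tau\le\lambda_2^2\le1$ with $\lambda_2>0$. The eigenvalues of $\Sigma_{11}(\Sigma_{11}+\lambda_2I)^{-2}$ are at most one. The eigenvalues of $H$ are at most $\lambda_2$ on the range of $\Pi$, and lie in $[1-\lambda_2,1]$ on its orthogonal complement. Thus (2.3) gives

$$g_n(s)\ge q/k-\lambda_2^2(1+nb^2/\sigma^2). \tag{2.8}$$

By the block structure, the absolute row sums of $H-(I-\Pi)$ are at most $3\lambda_2$. Also $s_j(s-\Pi s)_j\ge2/m$, unless $j$ belongs to a block on which $s$ is constant. For all other $j$, (2.2) gives

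$$s_j\hat\beta^0_{nj}\ge b(2/m-3\lambda_2)-|\zeta_j|, \tag{2.9}$$

where $\zeta_j$ is centered normal with variance at most $\sigma^2/n$.

The assumptions imply $\lambda_2=o(1/m)$, $\lambda_2^2nb^2/\sigma^2=o(1/m)$ and $\lambda_1=o(b/m)$. The claim about the gain now follows from (2.8).

The probability that $s$ is constant on some block is at most $q2^{1-m}\le2/m$. The probability that $\max_j|\zeta_j|>\lambda_1$ is at most $2kp_n^{-4}$. Therefore, with probability tending to one,

$$\min_{j\le k}s_j\hat\beta^0_{nj}\ge b/m>a\lambda_1+b/(2m). \tag{2.10}$$

It remains to prove global optimality. Since $\mathbf X_2^T\mathbf X_1=0$, we can write $Q_n(\beta)=Q^{(1)}(\beta_1)+Q^{(2)}(\beta_2)$. Here $Q^{(1)}$ is criterion (2.1) for $\mathbf X_1$ alone, and

$$Q^{(2)}(\beta_2)=\frac{\|\varepsilon-\mathbf X_2\beta_2\|^2-\|\varepsilon\|^2}{2n}+\sum_{j>k}p_{\lambda_1}(|\beta_j|)+\frac{\lambda_2}2\|\beta_2\|^2.$$

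The quadratic part of $Q^{(1)}$ is minimized at $\hat\beta^0_{1n}$, and the penalty is bounded by $a\lambda_1^2$. On the event (2.10), we obtain

$$Q^{(1)}(\beta_1)-Q^{(1)}(\hat\beta^0_{1n})\ge\sum_{j\le k}\Big\{\frac{\lambda_2}2(\beta_j-\hat\beta^0_{nj})^2-a\lambda_1^2\,1(|\beta_j|<a\lambda_1)\Big\}.$$

If $|\beta_j|<a\lambda_1$, the first term in braces exceeds $\lambda_2b^2/(8m^2)=a\lambda_1^2$. Hence the sum is positive unless $\beta_1=\hat\beta^0_{1n}$.

For $Q^{(2)}$ we prove null consistency in the sense of [17], using the reduction to subset selection in [18]. Put $\psi(t)=\int_0^t(\lambda_1-w)_+\,dw$, so that $\psi\le p_{\lambda_1}$. Let $\Psi$ be $Q^{(2)}$ with the ridge term removed and $p_{\lambda_1}$ replaced by $\psi$.

The columns have squared length $n$, so $\Psi$ is affine in each coordinate on $[-\lambda_1,0]$ and on $[0,\lambda_1]$. We can therefore move the coordinates one at a time into $\{0\}\cup\{|t|\ge\lambda_1\}$ without increasing $\Psi$. This gives

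$$\inf\Psi\ge\min_T\frac{n\lambda_1^2|T|-\|P_T\varepsilon\|^2}{2n},$$

where $P_T$ projects onto the columns of $\mathbf X_2$ indexed by $T$. Since $E\exp(\chi^2_t/4)=2^{t/2}$, the right side is negative with probability at most

$$\sum_{t\ge1}p_n^t\,2^{t/2}e^{-2t\log p_n}=\sum_{t\ge1}(\sqrt2/p_n)^t\to0.$$

Outside this event, $Q^{(2)}(\beta_2)\ge\lambda_2\|\beta_2\|^2/2$, so zero is its unique minimizer. □

**Remark 2.6** Theorem 2.5 shows that the bounds of Section 2.1 are sharp.

(1) For $\tau>0$, the matrix $\Sigma_{11}$ is nonsingular, and the gain over oracle least squares matches Corollary 2.4. For fixed $b$ and $\sigma$, the dimension may be as large as $\exp(n^\kappa)$ for any $\kappa<1/2$.

(2) For $\tau=0$, we may take $n=k-q+2$. The NPR then correctly selects $k=n+(1+o(1))n/\log_2n$ variables.

(3) Fix $m$ and $k$ with $m\mid k$. Take $\tau=0$ and $\lambda_2=\sigma^2/(nb^2)$, and let $b\to\infty$. Then $\gamma_n\to1/m$, and by (2.9) the sign error rate has upper limit at most $2^{1-m}$. Thus the leading exponent in Theorem 2.3(i) is exact as $\gamma_n\to0$.

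### 2.3. The ridge parameter under uniform sign recovery

Corollary 2.4 concerns prediction. For the coefficients themselves, the improvement in Theorem 2.5 is unbounded, because the least squares variance diverges as $\tau\to0$. This changes if the signs must be right for every coefficient vector in a range.

**Theorem 2.7** *Assume (B1). Let $b>0$, $R>1$ and $\lambda_2>0$, and write $\tau=\tau_{n1}$. Suppose that $\Pr\{\operatorname{sgn}(\hat\beta^0_{1n})=\operatorname{sgn}(\beta_{10})\}>1/2$ for every fixed $\beta_{10}$ with $b\le|\beta_{0j}|\le Rb$ for all $j\le k$. Then*

$$\lambda_2(R-1-R\tau)<\tau(2-\tau). \tag{2.11}$$

*In particular $\tau>0$, and*

$$\operatorname{Cov}(\hat\beta^0_{1n})\succeq\Big(\frac{R-1}{R+1+R\lambda_2}\Big)^2\frac{\sigma^2}n\Sigma_{11}^{-1}.$$

*Conversely, if $0<\tau<1$ and (2.11) holds, two important variables with correlation $1-\tau$ satisfy the hypothesis for all large $nb^2/\sigma^2$.*

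**Proof** The noise in (2.2) is symmetric, so $H\beta_{10}$ must have the signs of $\beta_{10}$. Take $\beta_{0j}=b$, and give the other coefficients size $Rb$ and the least favorable signs. This shows that

$$H_{jj}>R\sum_{l\ne j}|H_{jl}|\qquad\text{for every }j. \tag{2.12}$$

The $2\times2$ principal submatrices show that the off-diagonal entries of $\Sigma_{11}$ have size at most $1-\tau$. The diagonal of the identity $H(\Sigma_{11}+\lambda_2I)=\Sigma_{11}$ then gives $1\le H_{jj}\{1+\lambda_2+(1-\tau)/R\}$. By Gershgorin's theorem,

$$\frac\tau{\tau+\lambda_2}=\lambda_{\min}(H)>\Big(1-\frac1R\Big)\min_jH_{jj}\ge\frac{R-1}{R+1+R\lambda_2-\tau}.$$

Rearranging yields (2.11). The covariance bound follows because $\operatorname{Cov}(\hat\beta^0_{1n})=n^{-1}\sigma^2H^2\Sigma_{11}^{-1}$ and these matrices commute.

For two variables with correlation $1-\tau$, the eigenvalues of $H$ are $h_-=\tau/(\tau+\lambda_2)$ and $h_+=(2-\tau)/(2-\tau+\lambda_2)$, and its entries are $(h_+\pm h_-)/2$. Thus (2.12) reads $(R+1)h_->(R-1)h_+$, which is equivalent to (2.11). The coordinates of $H\beta_{10}$ then have the right signs and exceed a fixed multiple of $b$ in size, while the noise is of order $\sigma/\sqrt n$. □

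Under strong collinearity, the ridge parameter is therefore at most about $2\tau_{n1}/(R-1)$. It can then reduce a variance by a factor of at most about $(R+1)^2/(R-1)^2$.

## 3. Numerical studies

The entries of Table 1 are calculated from formulas; no simulation is involved. For the block design, the table gives the proportion $(1-2^{1-m})^{k/m}$ of sign patterns with no constant block, and the gain $1/m$ guaranteed by (2.8) in the strong-signal limit. The last column is the upper bound (2.4) under the conditions of [6], with $a=3$.

| $k$ | $m$ | Patterns with no constant block | Gain | Bound (2.4) |
|---|---|---|---|---|
| 100 | 10 | 0.981 | 0.100 | 0.033 |
| 1200 | 12 | 0.952 | 0.083 | 0.010 |
| 15000 | 15 | 0.941 | 0.067 | 0.003 |

Table 1 Gain of the oracle ridge estimator in the block design

The next two examples show that the bound on the gain needs assumptions on the signs and on the errors.

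**Example 3.1** (A favorable sign pattern) Let all important coefficients equal $b>0$, let all their correlations equal $1-\tau$, and take $\lambda_2=\sigma/(b\sqrt n)$. As $\tau\to0$, the probability of correct signs tends to $\Phi(kb\sqrt n/\sigma)$, where $\Phi$ is the standard normal distribution function. By (2.3), the limiting gain is at least $1-2/k$. The simulations in [6] use equal positive coefficients and positive correlations, which is a pattern of this favorable kind.

**Example 3.2** (Bounded errors) Let $n=2k$, and let the $j$-th important column be $\sqrt{n/2}\,(e_{2j-1}-e_{2j})$. Let the errors be $\pm\sigma$ with equal probability, and take $b_j=2\sigma/\sqrt n$. Each least squares coefficient is in error by at most $\sigma\sqrt{2/n}$, so the oracle ridge signs are always right. For $\lambda_2=1/4$, formula (2.3) gives a gain of $1/5$ for every $k$.

## 4. Discussion

We have determined how much a ridge term can contribute under the signed oracle property, for normal errors and random signs. The relative saving in prediction risk can be raised from order at most $k^{-1/2}$, as allowed in [6], to $(1+o(1))/\log_2k$, and no further. The number of important variables can exceed $n$, but only by $(1+o(1))n/\log_2n$. For a fixed design, a substantial saving is thus confined to exceptional sign patterns.

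The results do not cover data-driven tuning, NPR solutions that differ from the oracle ridge estimator, or selection without correct signs. Above the threshold, we have shown that the probability of a sign error stays away from zero. Whether it must tend to one for every design remains open.
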